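# Non-convex Distributionally Robust Optimization: $\epsilon^{-3}$ Samples Suffice

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally robust optimization (DRO) trains a model against an adversary who reweights the data. For smooth non-convex losses, ordinary risk minimization reaches an $\epsilon$-stationary point from $O(\epsilon^{-3})$ samples. For DRO this rate is known only when the adversary's weights depend smoothly on the loss, and the best bound for the conditional value-at-risk (CVaR) is $O(\epsilon^{-4})$. We prove that $\tilde O(\epsilon^{-3})$ samples suffice for penalized DRO with an arbitrary $\psi$-divergence, in any dimension, provided the worst-case likelihood ratio has a bounded second moment. The algorithm reuses its data and makes $\tilde O(\epsilon^{-4})$ gradient evaluations. We show that this number of evaluations is optimal for CVaR, so repeated passes over the data are necessary for the improvement. The upper bound also holds for the expectation of any convex Lipschitz function of a smooth model.

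## 1 Introduction

A model with small average loss can fail on a minority group or after a shift of distribution. Distributionally robust optimization guards against this by letting an adversary reweight the data distribution $P$ at a price. Writing $q=dQ/dP$ for the adversary's likelihood ratio, the penalized problem is

$$\min_{x\in\mathbb R^d}\ \Psi(x):=\sup_{q\ge0,\ \mathbb Eq=1}\mathbb E_{\xi\sim P}\big[q(\xi)\ell(x,\xi)-\lambda\psi(q(\xi))\big].\tag{1}$$

Here $\ell$ is the loss, $\psi$ generates the divergence, and $\lambda>0$.

For smooth non-convex losses, Jin, Zhang, Wang and Wang [1] found an $\epsilon$-stationary point of (1) from $O(\epsilon^{-4})$ samples when the conjugate $\psi^*$ is smooth. They asked how to handle more general divergences, and whether the dependence on $\lambda$ can be improved. Variance reduction later gave $O(\epsilon^{-3})$ for smooth $\psi^*$ [2, 3], which is the best known rate without an adversary [4]. These bounds grow polynomially with the curvature of $\psi^*$ and do not cover CVaR. For CVaR the best available rate has remained the $O(\epsilon^{-4})$ of the stochastic subgradient method [5].

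This leaves a basic question: *does robustness make non-convex learning harder?* There are two obstacles to a better rate. (i) A very small step can change the worst-case weights completely, which defeats variance reduction. (ii) Reusing samples causes overfitting, and the usual remedies cost a power of the dimension.

We show that the answer depends on the resource. The first obstacle is real and forces $\epsilon^{-4}$ gradient evaluations. The second can be overcome, and $\epsilon^{-3}$ samples are enough.

**Contributions.** Let the loss be $G$-Lipschitz and $L$-smooth, let $\Delta$ bound the initial gap, and let $\kappa$ bound the second moment of the worst-case weights.

- For any divergence, Algorithm 1 finds an $O(\epsilon)$-stationary point from $\tilde O\big(\kappa(GL\Delta+G^2\sqrt{L\Delta})\epsilon^{-3}\big)$ samples, using $\tilde O(\kappa G^2L\Delta\epsilon^{-4})$ gradient evaluations (Corollary 3.6). Neither bound depends on the dimension or the size of the sample space. Both depend on $\psi$ and $\lambda$ only through $\kappa$.
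- For CVaR at level $\alpha$, where $\kappa=1/\alpha$, every randomized algorithm needs $\Omega(\kappa G^2L\Delta\epsilon^{-4})$ evaluations when $L\Delta\le G^2$ (Theorem 3.9). Thus any method that evaluates each sample $O(1)$ times needs $\Omega(\epsilon^{-4})$ samples.
- The upper bound comes from a general theorem, which also lowers the sample complexity of minimizing $\mathbb E\,h(c(x,\xi),\xi)$, with $h$ convex and $c$ smooth, from $O(\epsilon^{-4})$ to $\tilde O(\epsilon^{-3})$ (Corollary 3.8).

### 1.1 Related work

**DRO with $\psi$-divergence.** Levy et al. [6] treated convex losses with the multilevel estimator of Blanchet and Glynn [7], which we also use. For non-convex losses, Soma and Yoshida [8] obtained $O(\epsilon^{-6})$ for CVaR by smoothing, and Qi et al. [9] obtained $\tilde O(\epsilon^{-3})$ for the KL penalty with bounded losses. Hard divergence constraints are studied in [10].

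**Lower bounds.** Arjevani et al. [11], building on the chains of Carmon et al. [12], proved $\Omega(\epsilon^{-4})$ for bounded-variance oracles and $\Omega(\epsilon^{-3})$ for mean-squared smooth ones. Li and Pan [13] proved $\Omega(\epsilon^{-4})$ for general weakly convex functions by chaining convex subproblems. Our construction is also such a chain. In it every sample loss is uniformly smooth, and the adversary is the only source of non-smoothness.

**Reusing data.** Added noise allows a sample to answer adaptively chosen queries [14, 15]. The resulting guarantees for non-convex optimization depend polynomially on the dimension [16]. Our Lemma 3.4 is a variance-sensitive bound in the spirit of [17, 18], proved with a moment computation for subsampled Gaussians as in [19]. We also borrow the idea of locating gradients with auxiliary data [20], chaining for private mean estimation [21], and tree-structured variance reduction [22]. The new step is to split each update across scales and learn each part from a separate reusable sample.

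## 2 Preliminaries

### 2.1 Notations and Assumptions

The letters $c,C$ denote positive universal constants, and $\|\cdot\|$ is the Euclidean norm. For a finite set of vectors $D$, let $|w|_D=\max_{z\in D}|\langle z,w\rangle|$. The notation $\tilde O$ hides logarithms, none of which involves the dimension.

An algorithm may draw independent samples from $P$. It may evaluate $(\ell(x,\xi),\nabla\ell(x,\xi))$ at any $x$ for any $\xi$ already drawn. We count samples and evaluations separately.

**Assumption 2.1.**

- Each $\ell(\cdot,\xi)$ is $G$-Lipschitz and $L$-smooth, and $\ell(x_0,\cdot)$ is square integrable.
- $\psi$ is closed, convex and non-negative, with $\psi(1)=0$ and $\psi=+\infty$ on $(-\infty,0)$.
- $\Psi(x_0)-\inf\Psi\le\Delta$ and $0<\epsilon\le\min\{G,\sqrt{L\Delta}\}$.

**Assumption 2.2.** For some $\kappa\ge1$ and every $x$, restricting the supremum in (1) to $\mathbb Eq^2\le\kappa$ lowers it by at most $\zeta:=\epsilon^2/L$.

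Table 1 lists cases in which the restriction loses nothing (Appendix A.2). Its second row is the setting of [1].

*Table 1: Valid values of $\kappa$.*

| Divergence | Condition on $\ell(x,\cdot)$ for each $x$ | $\kappa$ |
|---|---|---|
| CVaR, $\psi=\mathbb I_{[0,1/\alpha]}$, and its regularized versions | none | $1/\alpha$ |
| $\psi^*$ is $M$-smooth, e.g. $\chi^2$ | variance at most $\sigma^2$ | $1+M^2\sigma^2/\lambda^2$ |
| KL | $\sigma^2$-sub-Gaussian after centering | $e^{2\sigma^2/\lambda^2}$ |
| Any superlinear $\psi$ | range of length at most $B_0$ | $\sup\{t\ge1:\lambda\psi(t)\le B_0(t-1)\}$ |

The function $\Psi$ need not be differentiable. It is $L$-weakly convex, meaning that $\Psi+\frac L2\|\cdot\|^2$ is convex. We use the standard criterion for this class, the gradient norm of the Moreau envelope [5].

**Definition 2.3.** For an $L$-weakly convex $F$, let $\hat x=\arg\min_y\{F(y)+L\|y-x\|^2\}$ and $S_F(x)=2L\|x-\hat x\|$. The point $x$ is *$\epsilon$-stationary* if $S_F(x)\le\epsilon$.

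Note that $2L(x-\hat x)\in\partial F(\hat x)$.

### 2.2 A composite formulation of the DRO objective

The structure we need is that a stochastic subgradient is a linear combination of gradients of smooth functions. The coefficients may vary arbitrarily fast.

**Definition 2.4.** Let $N,\Gamma\ge1$ and $J=\lceil\log_2(4N\Gamma G/\epsilon)\rceil$. A function $F$ has an *$(N,\Gamma)$-composite oracle* if the following hold.

1. For each $x$ there is a convex $G$-Lipschitz function $f_x$ with $|f_x(u)-F(x+u)|\le\frac L2\|u\|^2$ for all $u$.
2. We can draw i.i.d. *items* $\Xi$. Each carries at most $N$ functions $c_i(\cdot,\Xi)$, all $G$-Lipschitz and $L$-smooth.
3. After evaluating an item at $x$, we can compute coefficients $\theta=\theta(x,u,\Xi)$ for any $\|u\|\le\epsilon/L$. The vector $v(x,u,\Xi)=\sum_i\theta_i\nabla c_i(x,\Xi)$ and the coefficients satisfy
$$\operatorname{dist}\big(\mathbb E_\Xi v,\partial f_x(u)\big)\le\epsilon/J,\qquad \mathbb E_\Xi\|\theta\|_1^2\le\Gamma.$$

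Condition 1 implies that $F$ is $L$-weakly convex. Throughout, $\mathbb E_\Xi$ averages over a fresh item with everything else fixed.

**Lemma 2.5.** Under Assumptions 2.1 and 2.2 there is a function $F$ with $\Psi-2\zeta\le F\le\Psi$ and $S_\Psi\le S_F+3\epsilon$. It has an $(N,\Gamma)$-composite oracle with $N=O(\kappa^2G^4/\epsilon^4)$ and $\Gamma=O(\kappa\log N)$. An item consists of $O(\log N)$ samples in expectation.

The proof is in Appendix A.1.

## 3 Analysis of general non-convex DRO

### 3.1 Challenges in going below $\epsilon^{-4}$

Take $G=L=\Delta=1$. A descent method makes $T\approx\epsilon^{-2}$ steps of length $\epsilon$. Each step solves a convex problem, for which $\epsilon^{-2}$ fresh samples suffice. To use fewer than $\epsilon^{-4}$ in total, the steps must share data.

**Example 3.1.** Let $d=\epsilon^{-2}$, let $\xi$ be uniform on $\{\pm e_1,\dots,\pm e_d\}$, and let $\ell(x,\xi)=\langle\xi,x-b\rangle$ with $b\in\{\pm\epsilon^2\}^d$. The CVaR at level $1/2$ is $\|x-b\|_1/d$. The points $0$ and $2b$ are only $2\epsilon$ apart, yet their worst-case distributions have disjoint supports.

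So differences of weighted gradients need not have small variance. General tools for data reuse do not help either. They solve $T$ adaptively chosen convex problems to relative accuracy $\epsilon$ with $\tilde O(\sqrt{dT}/\epsilon^2)$ samples [15]. Already for $d=\epsilon^{-2}$, this is $\epsilon^{-4}$ again.

### 3.2 Main results

Let $F$ have an $(N,\Gamma)$-composite oracle, with $F(x_0)-\inf F\le\Delta$. For a large universal constant $C_0$, set

$$R=\frac{\epsilon}{2J^2L},\qquad T=\Big\lceil\frac{\Delta}{\epsilon R}\Big\rceil,\qquad H=\frac{J\Gamma G}{\epsilon},\qquad H_j=2^{-j}H,$$

$$K=\Big\lceil\Big(\frac{J^2GH}{\epsilon}\Big)^2\Big\rceil,\qquad B=4J\sqrt K,\qquad n=\lceil B\sqrt T\rceil,\qquad m=\Big\lceil\frac{C_0J^6\Gamma G^2}{\epsilon^2}\Big\rceil.$$

The algorithm rests on three lemmas. All proofs for this subsection are in Appendix B.

**A dictionary of gradients.** The weights change quickly, but the unweighted gradients change slowly. Let $I=\lfloor\log_2(G/\epsilon)\rfloor$.

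- If $2^I$ divides $t$, call $t$ a *root*. Set $r_t=G$ and $Z_t(\Xi)=\{\nabla c_i(x_t,\Xi)/G\}_i$.
- Otherwise let $2^a$ be the largest power of two dividing $t$, and call $t'=t-2^a$ the *parent* of $t$. Set $r_t=2^a\epsilon$ and $Z_t(\Xi)=\{(\nabla c_i(x_t,\Xi)-\nabla c_i(x_{t'},\Xi))/r_t\}_i$.

At time $t$, draw $m_t=\lceil mr_t^2/G^2\rceil$ fresh items and store their sets $Z_t(\Xi)$. The dictionary $D_t$ consists of the vectors stored along the path from $t$ to its root, together with their negatives.

**Lemma 3.2.** Suppose every step has length at most $\epsilon/L$. Then $D_t$ lies in the unit ball and $\log|D_t|\le CJ$. For each $t$, with probability at least $1-J4^{-J}$, all $w\in\mathbb R^d$ satisfy

$$\mathbb E_\Xi\Big(\max_i|\langle\nabla c_i(x_t,\Xi),w\rangle|-2G|w|_{D_t}\Big)_+^2\le\frac{\epsilon^2\|w\|^2}{J^2\Gamma}.\tag{2}$$

**Splitting a step across scales.** For a finite symmetric subset $D$ of the unit ball, define

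$$W_j(D)=\big\{w\in2^jR\operatorname{conv}(D):\ |w|_D\le3\cdot2^{-j}R\big\}.$$

**Lemma 3.3.** Every $w\in W_j(D)$ has $\|w\|\le2R$. Every $u$ with $\|u\|\le R$ can be written as $u=\sum_{j=1}^Jw_j+r$, where $w_j\in W_j(D)$, $\|r\|\le R$ and $|r|_D\le2^{-J}R$.

**Reusing a pool of items.** Consider $T$ rounds of $K$ steps on a pool of $n$ i.i.d. items. In each round, every item joins a hidden batch $\mathcal B$ independently with probability $\gamma=B/n$. At each step an analyst chooses a vector-valued map $v$ and a real-valued map $Y$ on items. The choice depends on earlier answers and an independent seed. The analyst then receives

$$y=\frac1B\sum_{\Xi\in\mathcal B}v(\Xi)+\mathcal N(0,V^2I_d).$$

**Lemma 3.4.** Suppose that always $\|v\|\le V$, $\mathbb E_\Xi\|v\|^2\le s^2V^2$ and $\mathbb E_\Xi Y^2\le A^2$. Suppose also that $T\gamma^2\le1$, and that some $p\ge2$ satisfies $2^{-p}\le s^2$ and $Kp^2\le B^2$. Then at every step

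$$\Big|\mathbb E\Big[\frac1B\sum_{\Xi\in\mathcal B}Y(\Xi)-\mathbb E_\Xi Y\Big]\Big|\le15sA.$$

The algorithm runs one online learner for each scale. Learner $j$ plays $w=2^jR\sum_{z\in D_t}\pi_zz$, where $\pi$ ranges over the probability vectors for which $w\in W_j(D_t)$. It starts each round at the uniform vector, which gives $w=0$. On receiving $y$, it moves to the feasible $\pi'$ that minimizes

$$\frac{1}{GH_j\sqrt K}\sum_z\pi'_z\langle y,z\rangle+\mathrm{KL}(\pi'\|\pi).$$

Write $v_j=v\cdot\mathbf 1\{\|\theta\|_1\le H_j\}$ for the truncated subgradient.

> **Algorithm 1: Multiscale sample reuse**
>
> Draw $J$ independent pools of $n$ items. For $t=0,\dots,T-1$:
>
> 1. Build $D_t$ and restart the learners.
> 2. For each $j$, put each item of pool $j$ into $\mathcal B_j$ independently with probability $B/n$. Evaluate these items at $x_t$.
> 3. For $k=1,\dots,K$, let $w_{j,k}$ be the play of learner $j$, and let $u_k=\sum_jw_{j,k}$. Send each learner $j$ the vector
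> $$y_{j,k}=\frac1B\sum_{\Xi\in\mathcal B_j}v_j(x_t,u_k,\Xi)+\mathcal N(0,G^2H_j^2I_d).$$
> 4. Set $x_{t+1}=x_t+\frac1K\sum_ku_k$.
>
> Output a uniformly random one of $x_0,\dots,x_{T-1}$.

Step 3 makes no new evaluations. Its updates are explicit convex programs of polynomial size.

**Theorem 3.5.** Let $\epsilon\le\min\{G,\sqrt{L\Delta}\}$. The output $x$ of Algorithm 1 satisfies $\mathbb ES_F(x)\le C\epsilon$. Up to powers of $J$, the algorithm draws $O\big(\Gamma(GL\Delta+G^2\sqrt{L\Delta})\epsilon^{-3}\big)$ items and makes $O(\Gamma G^2L\Delta\epsilon^{-4})$ item evaluations in expectation.

The function in Lemma 2.5 has initial gap at most $\Delta+2\zeta\le3\Delta$. Applying the theorem to it gives our main result.

**Corollary 3.6.** Under Assumptions 2.1 and 2.2, Algorithm 1 returns $x$ with $\mathbb ES_\Psi(x)\le C\epsilon$. In expectation it uses

$$\tilde O\Big(\frac{\kappa(GL\Delta+G^2\sqrt{L\Delta})}{\epsilon^3}\Big)\ \text{samples}\qquad\text{and}\qquad\tilde O\Big(\frac{\kappa G^2L\Delta}{\epsilon^4}\Big)\ \text{evaluations}.$$

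When $L\Delta\ge G^2$, the sample bound is, up to logarithms, $\kappa$ times the bound of [4] for ordinary risk minimization.

In the setting of [1], a short final phase controls the gradient itself.

**Corollary 3.7.** Suppose Assumption 2.1 holds, $\psi^*$ is $M$-smooth, and $\operatorname{Var}\ell(x,\xi)\le\sigma^2$ for all $x$. Then $\mathbb E\|\nabla\Psi(x)\|\le\epsilon$ is achievable within the bounds of Corollary 3.6, with $\kappa=1+M^2\sigma^2/\lambda^2$. The curvature $L'=L+2MG^2/\lambda$ enters only through powers of $\log(2L'/L)$.

For comparison, the bound of [1] is $O(\kappa G^2L'\Delta\epsilon^{-4})$ for both resources.

Theorem 3.5 also applies outside DRO.

**Corollary 3.8.** Let $F(x)=\mathbb E\,h(c_1(x,\xi),\dots,c_N(x,\xi);\xi)$ be finite, with $F(x_0)-\inf F\le\Delta$. Suppose each $c_i$ is $G$-Lipschitz and $L$-smooth. Suppose $h(\cdot;\xi)$ is convex, is $1$-Lipschitz in $\ell_\infty$, and has a subgradient oracle. Then Theorem 3.5 holds with $\Gamma=1$ and one sample per item.

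To see this, define $f_x$ by linearizing the $c_i$ at $x$, and take $\theta\in\partial h$. Examples include hinge and absolute losses of smooth models, and the expected maximum of $N$ smooth losses.

### 3.3 Proof sketch of Theorem 3.5

Ignore logarithms and take $G=\Gamma=1$. Each round must minimize $f_{x_t}$ over a ball of radius $R$ to accuracy $\epsilon R$. By Lemma 3.3, it suffices that every learner has average regret $\epsilon R$ against the population subgradients.

Learner $j$ works in an $\ell_1$-ball of radius $2^jR$. It therefore tolerates noise whose average over the round is $2^{-j}\epsilon$ in each direction. At this noise level, Lemma 3.4 says that reuse causes a relative bias of

$$\frac{\sqrt T}{n\,2^{-j}\epsilon}.$$

This is large at fine scales. But by Lemma 3.2, a play in $W_j$ changes the loss of a typical item by only $2^{-j}R$. The bias in the regret is the product of these two quantities, $R\sqrt T/(n\epsilon)$, which does not depend on $j$.

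Hence $n=\sqrt T/\epsilon^2\approx\epsilon^{-3}$ works at every scale. The pools must be separate because a fine-scale pool is overfitted too much to serve a coarse-scale learner.

### 3.4 A matching gradient lower bound in the CVaR case

**Theorem 3.9.** Let $\psi=\mathbb I_{[0,1/\alpha]}$ with $\alpha\le1/2$. Suppose $L\Delta\le G^2$ and $\epsilon^2\le c\min\{L\Delta,G^2/\log(1/\alpha)\}$. For every randomized algorithm making at most

$$c\,\frac{G^2L\Delta}{\alpha\epsilon^4}$$

evaluations, there is an instance satisfying Assumption 2.1 on which its output has $S_\Psi>\epsilon$ with probability at least $0.9$. This holds even if the algorithm knows $P$ and chooses which $\xi$ to evaluate.

The proof is in Appendix C. By Markov's inequality, the bound extends to guarantees in expectation with a smaller constant. The evaluation count in Corollary 3.6 is therefore optimal in this regime, in all five parameters, up to logarithms. For fixed $G,L,\Delta,\alpha$, any method that uses $\tilde O(\epsilon^{-3})$ samples must evaluate each of them $\tilde\Omega(1/\epsilon)$ times on average.

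## 4 Discussion

**Conclusion.** Penalized non-convex DRO admits the same $\epsilon^{-3}$ sample rate as ordinary risk minimization, with no smoothness of the divergence. For CVaR, robustness costs a factor $1/\epsilon$ in gradient evaluations, and this cost is unavoidable.

**Limitations.** We do not prove a sample lower bound under unlimited reuse. Since $\psi=\mathbb I_{\{1\}}$ gives ordinary risk minimization, a smaller exponent in Corollary 3.6 would improve that problem too. Algorithm 1 has large logarithmic factors and a long inner loop, and we report no experiments.

Finally, the penalty cannot in general be replaced by a hard constraint.

**Example 4.1.** Impose $\mathbb E(q-1)^2\le1/4$ with no penalty, and take $L=1$. For $x\in\mathbb R$ let $\ell=16\epsilon x(s-\frac14)+b$, where $s$ is a uniform sign and $b$ is an independent Bernoulli$(p)$ variable with $p\le1/2$. The Cauchy–Schwarz maximizer $q$ is non-negative, so the robust loss is

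$$p-4\epsilon x+\tfrac12\sqrt{256\epsilon^2x^2+p(1-p)}.$$

If $p=0$, every $\epsilon$-stationary point has $x\le\epsilon/2$. If $p(1-p)=(64\epsilon^2)^2$, the slope is at most $-2\epsilon$ on $(-\infty,\epsilon]$, so every such point has $x>\epsilon/2$. Distinguishing the two cases takes $\Omega(\epsilon^{-4})$ samples.

## A Composite formulation of the DRO objective

### A.1 Proof of Lemma 2.5

If $1$ is not interior to $\operatorname{dom}\psi$, only $q\equiv1$ has finite penalty. Then $F=\Psi$, single samples and $\theta=1$ suffice. Assume from now on that $1$ is interior.

**Regularization.** Let $\varphi(t)=\lambda\psi(t)+\zeta t^2/\kappa$. For square-integrable $X$, let

$$\mathcal R(X)=\sup_{q\ge0,\ \mathbb Eq=1}\mathbb E[qX-\varphi(q)].$$

Define $F(x)=\mathcal R(\ell(x,\cdot))$ and $f_x(u)=\mathcal R(X)$ with $X=\ell(x,\cdot)+\langle\nabla\ell(x,\cdot),u\rangle$. The functional $\mathcal R$ is convex and $1$-Lipschitz in the supremum norm, which gives condition 1 of Definition 2.4. Assumption 2.2 gives $\Psi-2\zeta\le F\le\Psi$.

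Let $a$ and $b$ be the proximal points of $F$ and $\Psi$ at $x$. Both proximal objectives are $L$-strongly convex. Adding their growth inequalities gives $L\|a-b\|^2\le2\zeta$. Hence $S_\Psi\le S_F+3\epsilon$.

**Optimal weights.** Let $h=\varphi^*$. Since $\varphi$ is strongly convex, $h'$ is Lipschitz. It is also non-negative and non-decreasing, and its limits at $\pm\infty$ are the endpoints of $\operatorname{dom}\psi$. So for some $\eta$, the function $q=h'(X-\eta)$ has mean one. By the Fenchel–Young inequality this $q$ attains $\mathcal R(X)$. Therefore $\mathbb E[q\nabla\ell(x,\xi)]\in\partial f_x(u)$.

If $\|u\|\le\epsilon/L$, then $|X-\ell(x+u,\cdot)|\le\zeta/2$. Consequently

$$\Psi(x+u)-\tfrac52\zeta\le\mathcal R(X)\le\Psi(x+u)+\tfrac12\zeta-\tfrac\zeta\kappa\mathbb Eq^2,$$

so $\mathbb Eq^2\le3\kappa$.

**Empirical weights.** Given $b$ samples, let $\hat q_i=h'(X(\xi_i)-\hat\eta)/b$, with $\hat\eta$ chosen so that $\sum_i\hat q_i=1$. By monotonicity, the differences $\hat q_i-q(\xi_i)/b$ all have the same sign; this observation is also used in [1, Theorem 2.7]. Thus

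$$\mathbb E\Big(\sum_i\Big|\hat q_i-\frac{q(\xi_i)}b\Big|\Big)^2=\mathbb E\Big(1-\frac1b\sum_iq(\xi_i)\Big)^2\le\frac{3\kappa}b.\tag{3}$$

**Items.** Let $N$ be a power of two. An item is a level $l\in\{0,\dots,\log_2N\}$, drawn with probability $p_l\propto2^{-l}$, together with $2^l$ samples. Its functions are $c_i=\ell(\cdot,\xi_i)$. Since $2^{-l-1}\le p_l\le2^{-l}$, its expected size is at most $\log_2(2N)$.

Let $\delta_0=1$. For $l\ge1$, let $\delta_l=\hat q-\frac12(\hat q',\hat q'')$, where $\hat q'$ and $\hat q''$ are computed on the two halves of the batch. Set $\theta=\delta_l/p_l$.

By (3) and Minkowski's inequality, $\mathbb E\|\delta_l\|_1^2\le18\kappa2^{-l}$. Hence $\mathbb E\|\theta\|_1^2\le\Gamma:=36\kappa\log_2(2N)$.

The mean of $v$ telescopes to $\mathbb E\sum_{i\le N}\hat q_i\nabla\ell(x,\xi_i)$. By (3), this is within $G\sqrt{3\kappa/N}$ of $\partial f_x(u)$. Take $N$ to be the least power of two above $C(\kappa G^2/\epsilon^2)^2$. Then $J=O(\log N)$, and the bias is at most $\epsilon/J$ when $C$ is large. $\square$

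### A.2 The entries of Table 1

For CVaR, $q\le1/\alpha$ gives $\mathbb Eq^2\le1/\alpha$.

For smooth $\psi^*$, the optimal weight is $(\psi^*)'((\ell-\eta)/\lambda)$. It has mean one and variance at most $M^2\sigma^2/\lambda^2$.

For KL, the optimal weight is $e^{\ell/\lambda}/\mathbb Ee^{\ell/\lambda}$. Jensen's inequality gives $\mathbb Eq^2\le\mathbb Ee^{2(\ell-\mathbb E\ell)/\lambda}\le e^{2\sigma^2/\lambda^2}$.

For the last row, truncate any feasible $q$ at $\kappa$, and use the removed mass to raise weights below $1$ toward $1$. The expected loss falls by at most $B_0$ per unit of mass moved. The penalty falls by at least as much, because $\lambda(\psi(t)-\psi(\kappa))\ge B_0(t-\kappa)$ for $t>\kappa$. So we may take $q\le\kappa$.

## B Proofs in Section 3.2

### B.1 Proofs of Lemmas 3.2 and 3.3

Both lemmas use the perceptron argument, whose application to covering numbers appears in [23].

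**Lemma B.1.** Let $D$ be a finite symmetric subset of the unit ball, and let $s>0$. Any $w$ can be written as $s(z_1+\dots+z_k)+r$, with $z_i\in D$, $k\le\|w\|^2/s^2$, $\|r\|\le\|w\|$ and $|r|_D\le s$.

**Proof:** Start with $r=w$. While some $z\in D$ has $\langle z,r\rangle>s$, replace $r$ by $r-sz$. Each replacement lowers $\|r\|^2$ by at least $s^2$. $\square$

**Proof of Lemma 3.3:** If $w\in W_j(D)$, then $\|w\|^2\le2^jR|w|_D\le3R^2$.

For the decomposition, put $u_0=u$, so that $|u_0|_D\le R$. Apply Lemma B.1 to $u_{j-1}$ with $s=2^{-j}R$, and call the remainder $u_j$. Then $w_j=u_{j-1}-u_j$ is $s$ times a sum of at most $4^j$ elements of $D$. Since $0\in\operatorname{conv}(D)$, it lies in $2^jR\operatorname{conv}(D)$. Also $|w_j|_D\le|u_{j-1}|_D+|u_j|_D\le3\cdot2^{-j}R$. Take $r=u_J$. $\square$

**Lemma B.2.** Let $Z$ be a random set of at most $N$ vectors in the unit ball. Let $D$ be the union of $b$ independent copies of $Z$, and let $\Lambda=\log(4bN/\delta)$. With probability at least $1-\delta$, all $w$ satisfy

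$$\mathbb E_Z(|w|_Z-|w|_D)_+^2\le C\Lambda^2\|w\|^2/b.$$

**Proof:** Fix $s=2^{-a}$ and a positive integer $k$. Suppose some unit vector $w$ has $\Pr_Z(|w|_Z>|w|_D+2s)\ge k/b$. Draw $b$ further "ghost" copies of $Z$. By the binomial median bound, with probability at least $1/2$ at least $k$ ghosts satisfy $|w|_Z>|w|_D+2s$.

Apply Lemma B.1 to $w$ and the symmetrized union of all $2b$ sets, and let $w'=w-r$. Then at least $k$ ghosts satisfy $|w'|_Z>|w'|_D$. The vector $w'$ belongs to a list of at most $(4bN+1)^{1/s^2}$ vectors, determined by the unordered collection of $2b$ sets.

Condition on that collection. For a fixed $w'$, the event requires the $k$ sets with largest $|w'|_Z$ all to be ghosts. This has probability at most $2^{-k}$. So our supposition has probability at most $2(4bN+1)^{1/s^2}2^{-k}$.

Take $k=\lceil C\Lambda/s^2\rceil$ and a union bound over $1\le a\le\lceil\log_2(2b)\rceil$. With probability at least $1-\delta$, every unit $w$ and every such $s$ satisfy

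$$\Pr_Z(|w|_Z-|w|_D>2s)\le C\Lambda/(s^2b).$$

Each range $(2s,4s]$ contributes at most $C\Lambda/b$ to the second moment, and there are $O(\Lambda)$ ranges. Smaller values contribute at most $b^{-2}$. $\square$

**Proof of Lemma 3.2:** Smoothness and the bound on the steps place each $Z_t(\Xi)$ in the unit ball. The path from $t$ to its root has at most $I+1\le J$ nodes $\tau$, and $\sum_\tau r_\tau\le G+2^I\epsilon\le2G$. In particular $|D_t|\le2NJm$, so $\log|D_t|\le CJ$.

Telescoping along the path gives

$$\max_i|\langle\nabla c_i(x_t,\Xi),w\rangle|\le2G|w|_{D_t}+\sum_\tau r_\tau\big(|w|_{Z_\tau(\Xi)}-|w|_{D_t}\big)_+.$$

The items drawn at time $\tau$ are independent of $x_0,\dots,x_\tau$. So Lemma B.2 applies at each node, with $\delta=4^{-J}$. We have $r_\tau/\sqrt{m_\tau}\le G/\sqrt m$. Hence, with probability at least $1-J4^{-J}$, the last sum has $L^2$ norm at most

$$CJ(J+\log C_0)\,G\|w\|/\sqrt m$$

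for all $w$. For large $C_0$, this is at most $\epsilon\|w\|/(J\sqrt\Gamma)$. $\square$

### B.2 Proof of Lemma 3.4

Let $\bar{\mathbb E}$ refer to the experiment in which the first item $\Xi_1$ is omitted from all answers. In that experiment, $\Xi_1$ is independent of every map the analyst chooses.

Write the noise at step $(t,k)$ as $Vg_{t,k}$, with $g_{t,k}$ standard Gaussian. Put $a_{t,k}=v_{t,k}(\Xi_1)/(BV)$. Then $\|a_{t,k}\|\le1/B$ and $\bar{\mathbb E}\|a_{t,k}\|^2\le s^2/B^2$. Define

$$E_{t,k}=\exp\sum_{k'\le k}\Big(\langle a_{t,k'},g_{t,k'}\rangle-\tfrac12\|a_{t,k'}\|^2\Big),\qquad U_{t,k}=E_{t,k}\prod_{t'<t}(1-\gamma+\gamma E_{t',K}).$$

Including $\Xi_1$ in a batch shifts each $g_{t,k}$ of that round by the predictable vector $a_{t,k}$. So $U_{t,k}$ is the likelihood ratio of the real experiment through step $(t,k)$, conditional on $\Xi_1$ being in batch $t$. In particular $\bar{\mathbb E}U_{t,k}=1$.

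Let $Y$ be chosen at step $(t,k)$, and let $\bar Y=\mathbb E_\Xi Y$. By symmetry among the items,

$$\mathbb E\frac1B\sum_{\Xi\in\mathcal B}Y(\Xi)=\bar{\mathbb E}[U_{t,k-1}Y(\Xi_1)],\qquad\mathbb E\bar Y=\bar{\mathbb E}\big[((1-\gamma)U_{t,0}+\gamma U_{t,k-1})\bar Y\big].$$

Under $\bar{\mathbb E}$, the variables $Y(\Xi_1)$ and $\bar Y$ have the same mean, and both have second moment at most $A^2$. By Cauchy–Schwarz, the bias is at most $2A\max_{t,k}(\bar{\mathbb E}U_{t,k}^2-1)^{1/2}$. It remains to prove

$$\bar{\mathbb E}U_{t,k}^2-1\le56s^2.\tag{4}$$

**A high moment.** Conditionally on the past at the start of round $t$, Gaussian integration gives

$$\bar{\mathbb E}E_{t,k}^r\le\exp\Big(\frac{r(r-1)K}{2B^2}\Big)\le\exp\Big(\frac{r(r-1)}{2p^2}\Big)\qquad(r\ge1).$$

For $y\ge-1$, let

$$\Phi(y)=(1+y)^p-1-py=p(p-1)y^2\int_0^1(1-\tau)(1+\tau y)^{p-2}\,d\tau.$$

If $y\ge0$, then $\Phi(\gamma y)\le\gamma^2\Phi(y)$. If $y<0$, then $\Phi(\gamma y)\le\gamma^2p^2y^2/2$. Apply this with $y=E_{t,K}-1$, which has conditional mean zero. Conditionally on the past,

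$$\bar{\mathbb E}(1-\gamma+\gamma E_{t,K})^p\le1+\gamma^2\Big(e^{1/2}-1+\frac{p^2}2\big(e^{1/p^2}-1\big)\Big)\le1+2\gamma^2.$$

Since $T\gamma^2\le1$, it follows that $\bar{\mathbb E}U_{t,k}^p\le e^{5/2}<13$.

**The second moment.** Splitting according to whether $U_{t,k-1}\le2$ gives

$$\bar{\mathbb E}\big[U_{t,k-1}^2\|a_{t,k}\|^2\big]\le\frac{4s^2+13\cdot2^{2-p}}{B^2}\le\frac{56s^2}{B^2}.$$

Therefore

$$\bar{\mathbb E}U_{t,k}^2-\bar{\mathbb E}U_{t,k-1}^2=\bar{\mathbb E}\big[U_{t,k-1}^2\big(e^{\|a_{t,k}\|^2}-1\big)\big]\le\frac{112s^2}{B^2}.$$

Since $K/B^2\le1/4$, summing within a round gives $\bar{\mathbb E}U_{t,k}^2-\bar{\mathbb E}U_{t,0}^2\le28s^2$. Between rounds,

$$\bar{\mathbb E}U_{t+1,0}^2-\bar{\mathbb E}U_{t,0}^2=\gamma^2\big(\bar{\mathbb E}U_{t,K}^2-\bar{\mathbb E}U_{t,0}^2\big)\le28\gamma^2s^2.$$

Summing over rounds proves (4). Finally, $2\sqrt{56}<15$. $\square$

### B.3 Proof of Theorem 3.5

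By Lemma 3.3, $\|u_k\|\le2JR\le\epsilon/L$ always. So all oracle calls are valid and Lemma 3.2 applies.

Fix a round $t$. Write $f=f_{x_t}$, $D=D_t$ and $\bar u=x_{t+1}-x_t$. Let $u^*$ minimize $f$ over $\|u\|\le R$. We first prove

$$\mathbb E[f(\bar u)-f(u^*)]\le C\epsilon R.\tag{5}$$

Decompose $u^*=\sum_jw_j^*+r$ by Lemma 3.3, and put $\omega_{j,k}=w_{j,k}-w_j^*$. Let $\mathcal G$ be the event that (2) holds for all $w$. Both $\mathcal G$ and the $w_j^*$ are determined by $(x_t,D_t)$.

Since $f$ is $G$-Lipschitz, the complement of $\mathcal G$ contributes at most $J4^{-J}G(2J+1)R\le C\epsilon R$ to (5).

Let $\bar v_k=\mathbb E_\Xi v(x_t,u_k,\Xi)$ and $\bar v_{j,k}=\mathbb E_\Xi v_j(x_t,u_k,\Xi)$. Convexity and the bias bound in Definition 2.4 give

$$f(\bar u)-f(u^*)\le\frac1K\sum_k\Big(\sum_j\langle\bar v_k,\omega_{j,k}\rangle-\langle\bar v_k,r\rangle\Big)+3\epsilon R.$$

On $\mathcal G$, Cauchy–Schwarz and (2) give

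$$|\langle\bar v_k,r\rangle|\le2G\sqrt\Gamma\,2^{-J}R+\epsilon R/J\le\epsilon R.$$

Next, $|\omega_{j,k}|_D\le6\cdot2^{-j}R$ and $\|\omega_{j,k}\|\le4R$. So on $\mathcal G$,

$$\max_i|\langle\nabla c_i(x_t,\Xi),\omega_{j,k}\rangle|\le12\cdot2^{-j}GR+e(\Xi),\qquad(\mathbb E_\Xi e^2)^{1/2}\le\frac{4\epsilon R}{J\sqrt\Gamma}.\tag{6}$$

We split $\bar v_k=(\bar v_k-\bar v_{j,k})+(\bar v_{j,k}-y_{j,k})+y_{j,k}$ and bound the three parts.

**Truncation.** We have $\mathbb E_\Xi[\|\theta\|_1\mathbf 1\{\|\theta\|_1>H_j\}]\le\Gamma/H_j$. By (6), on $\mathcal G$,

$$|\langle\bar v_k-\bar v_{j,k},\omega_{j,k}\rangle|\le12\cdot2^{-j}GR\frac\Gamma{H_j}+\frac{4\epsilon R}J=\frac{16\epsilon R}J.$$

**Reuse.** Apply Lemma 3.4 to pool $j$. The analyst's seed consists of the dictionary items and of all other pools, with their batch choices and noise. Given this seed, the iterates, dictionaries and plays depend on pool $j$ only through its earlier answers, as the lemma requires.

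Take $V=GH_j$, $s=\sqrt\Gamma/H_j$ and $p=4J$. Then $Kp^2=B^2$, $T(B/n)^2\le1$, and

$$s^2\ge\frac{\epsilon^2}{J^2\Gamma G^2}\ge2^{-p}.$$

Let $Y(\Xi)=\mathbf 1_{\mathcal G}\langle v_j(x_t,u_k,\Xi),\omega_{j,k}\rangle$. By (6), for every history,

$$(\mathbb E_\Xi Y^2)^{1/2}\le12\cdot2^{-j}GR\sqrt\Gamma+H_j\frac{4\epsilon R}{J\sqrt\Gamma}=16\cdot2^{-j}GR\sqrt\Gamma=:A.$$

The current Gaussian noise is independent of $\mathbf 1_{\mathcal G}\omega_{j,k}$. Hence

$$\big|\mathbb E\,\mathbf 1_{\mathcal G}\langle\bar v_{j,k}-y_{j,k},\omega_{j,k}\rangle\big|\le15sA=\frac{240\epsilon R}J.$$

**Regret.** Consider entropic mirror descent with step $\eta$ on a closed convex subset of the simplex over $D$, started at the uniform vector. For any loss vectors $g_k$, its regret is at most $\eta^{-1}\log|D|+\frac\eta2\sum_k\|g_k\|_\infty^2$ [24].

Here $\|g_k\|_\infty=|y_{j,k}|_D$. We have $\|v_j\|\le GH_j$ and $\mathbb E|\mathcal B_j|^2\le2B^2$. Together with the Gaussian maximal inequality, this gives $\mathbb E|y_{j,k}|_D^2\le CJG^2H_j^2$. Thus

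$$\mathbb E\,\mathbf 1_{\mathcal G}\frac1K\sum_k\langle y_{j,k},\omega_{j,k}\rangle\le2^jR\,\frac{CJGH_j}{\sqrt K}\le\frac{C\epsilon R}J.$$

Summing the three bounds over $j$ proves (5).

**Descent.** Let $\operatorname{gap}(x)=F(x)-\min_{\|u\|\le R}f_x(u)\ge0$. Since $\frac L2(2JR)^2=\epsilon R$, inequality (5) gives

$$\mathbb EF(x_{t+1})\le\mathbb EF(x_t)-\mathbb E\operatorname{gap}(x_t)+C\epsilon R.$$

Telescoping shows that the output satisfies $\mathbb E\operatorname{gap}(x)\le\Delta/T+C\epsilon R\le C\epsilon R$.

Let $\hat u=\hat x-x$. If $\|\hat u\|>R$, convexity of $f_x$ gives

$$F(x)\ge F(\hat x)+L\|\hat u\|^2\ge F(x)-\frac{\operatorname{gap}(x)}R\|\hat u\|+\frac L2\|\hat u\|^2.$$

So in all cases $S_F(x)\le2LR+4\operatorname{gap}(x)/R$. Therefore $\mathbb ES_F(x)\le C\epsilon$.

**Counting.** Up to powers of $J$, we have $T=O(L\Delta/\epsilon^2)$ and $B,m=O(\Gamma G^2/\epsilon^2)$. The pools contain $Jn=\tilde O(\Gamma G^2\sqrt{L\Delta}/\epsilon^3)$ items. The dictionaries use

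$$\sum_tm_t\le\Big(\frac T{2^I}+1\Big)m+\sum_{a<I}\frac T{2^a}\cdot\frac{4^a\epsilon^2m}{G^2}+T\le\frac{3Tm\epsilon}G+m+T$$

items, which is $\tilde O(\Gamma GL\Delta/\epsilon^3+\Gamma G^2/\epsilon^2)$. The expected number of item evaluations is at most $TJB+2\sum_tm_t$. Both claimed bounds follow from $\epsilon\le\min\{G,\sqrt{L\Delta}\}$. $\square$

### B.4 Proof of Corollary 3.7

Let $h(t)=\lambda\psi^*(t/\lambda)$, and let $q_x=h'(\ell(x,\cdot)-\eta_x)$ be the optimal weight. By [1, Lemma 2.6], $\nabla\Psi(x)=\mathbb E[q_x\nabla\ell(x,\xi)]$.

Put $q'=h'(\ell(y,\cdot)-\eta_x)$. Monotonicity gives

$$\mathbb E|q'-q_y|=|\mathbb Eq'-1|\le\mathbb E|q'-q_x|\le MG\|x-y\|/\lambda.$$

Hence $\Psi$ is $L'$-smooth. The items of Appendix A.1, used with this $h$ and $u=0$, estimate $\nabla\Psi$ with any prescribed bias $\beta$. Their second moment is $\tilde O(\kappa G^2)$ and their expected size is $\tilde O(1)$.

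We use recursive regularization [25]. Let $y_0$ be the output of Corollary 3.6, and let $b=\lceil\log_2(2L'/L)\rceil$. For $s=0,\dots,b$, define

$$F_s(y)=\Psi(y)+L\|y-y_0\|^2+\sum_{i=1}^s2^{i-1}L\|y-y_i\|^2,$$

and let $y_s^*$ be its minimizer. The quadratic part has curvature $\mu_s=2^{s+1}L$. So $F_s$ is $\mu_s/2$-strongly convex, and $y_s^*$ lies within $G/\mu_s$ of the center of the quadratic.

Run projected SGD on that ball with steps $4/(\mu_s(k+1))$. The mean squared distance $a_k$ to $y_s^*$ satisfies

$$a_{k+1}\le\Big(1-\frac2{k+1}\Big)a_k+\frac{8\beta^2}{\mu_s^2(k+1)}+\frac{\tilde O(\kappa G^2)}{\mu_s^2(k+1)^2}\qquad(k\ge1).$$

By induction, $a_k\le(C\beta^2+\tilde O(\kappa G^2)/k)/\mu_s^2$. Take $\beta=c\epsilon/b$. After $\tilde O(\kappa G^2/\epsilon^2)$ steps we obtain $y_{s+1}$ such that $e_s=\|y_{s+1}-y_s^*\|$ has mean at most $\epsilon/(b\mu_s)$.

Since $\|\nabla F_{s+1}(y_s^*)\|=\mu_se_s$, strong convexity gives $\|y_{s+1}^*-y_s^*\|\le e_s$. Therefore

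$$\mathbb E\|y_b^*-y_0^*\|\le\frac\epsilon L,\qquad\mathbb E\|y_b^*-y_i\|\le\frac{3\epsilon}{b2^iL}\quad(1\le i\le b).$$

The identity $\nabla F_b(y_b^*)=0$ now yields $\mathbb E\|\nabla\Psi(y_b^*)\|\le\mathbb ES_\Psi(y_0)+5\epsilon$. Passing to $y_{b+1}$ adds at most $L'\mathbb Ee_b\le\epsilon$. Rescaling $\epsilon$ by a constant completes the proof. $\square$

## C Proofs in Section 3.4

Notation in this appendix is local. The instance has $T$ stages. Passing stage $t$ requires a hidden vector $v_t$. The loss reveals $v_t$ only after the algorithm has learned most of a hidden sign pattern, which takes $\Omega(d/\alpha)$ evaluations.

### C.1 The construction

Let $1\le T\le d$ and $A=\lfloor1/(2\alpha)\rfloor$. Give each triple $(i,a,s)\in[d]\times[A]\times\{\pm1\}$ probability $\alpha/d$. Give the remaining probability to a dummy sample $*$.

The variables are $x,z_1,\dots,z_T\in\mathbb R^d$, and the initial point is $0$. Independently and uniformly, choose $v_t\in\{\pm d^{-1/2}\}^d$ and *keys* $(a_{t,i},s_{t,i})\in[A]\times\{\pm1\}$.

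Let $\rho_{a,b}$ be a fixed $C^\infty$ function that equals $0$ on $(-\infty,a]$, equals $1$ on $[b,\infty)$, and has positive derivative in between. Define

$$r_t=e^{-\|z_t-v_t\|^2},\qquad\tau_{t,i}=-\sqrt d\,s_{t,i}x_i,\qquad\chi_t=\rho_{3/4,7/8}\Big(\frac1d\sum_i\rho_{0,1}(\tau_{t,i})\Big),$$

$$\sigma_t=\big(1-\rho_{0.5,0.6}(r_t)\big)\big(1-\rho_{0,1}(\Sigma_t)\big),\qquad\Sigma_t=\sum_{t'<t}\big(1-\rho_{0.7,0.8}(r_{t'})\big).$$

Set $g(*)=-1$ and

$$g(i,a,s)=\sqrt d\,sx_i+2\sum_t\sigma_t\mathbf 1\{(a,s)=(a_{t,i},s_{t,i})\}.$$

For a small universal constant $\delta>0$, the loss is

$$\ell=-\sum_t\rho_{0.4,0.9}(r_t)+\delta g(\xi)-\delta^2\sum_t\sigma_t\chi_tr_t+\delta^3\sum_t\sqrt{1+\|z_t\|^2}.$$

At least $d$ triples have $g\ge0$. So $\Psi$ is the average of the $d$ largest losses among the triples.

**Lemma C.1.** For a universal $C_1\ge4$, each loss is $C_1$-smooth and $C_1\sqrt d$-Lipschitz. Also $\Psi(0)-\inf\Psi\le4T$.

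**Proof:** The support of $\sigma_t$ lies in $\{r_t\le0.6,\ r_{t'}\ge0.7\text{ for all }t'<t\}$. These sets are disjoint.

Each summand of $\Sigma_t$ is non-negative with bounded Hessian, so its squared gradient norm is at most $C$ times its value. The summands use different blocks. Hence $\|\nabla\Sigma_t\|^2\le C\Sigma_t$ and $\|\nabla^2\Sigma_t\|\le C$. Since $\Sigma_t\le1$ on the support of $\sigma_t$, the gradient and Hessian of $\sigma_t$ are universally bounded. Direct differentiation gives the same for $r_t$ and $\chi_t$.

The two separable sums in $\ell$ have bounded Hessians and gradients of norm $O(\sqrt T)$. The linear part of $g$ has gradient norm $\sqrt d$. This proves the first claim.

Finally, $\Psi(0)\le2\delta+\delta^3T$ and $\Psi\ge-T-\delta^2+\delta^3T$. $\square$

**Lemma C.2.** Wherever $r_T\le0.5$, every subgradient of $\Psi$ has norm at least a universal $c_1>0$.

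**Proof:** Let $\eta$ be the $d$-th largest value of $g$ on the triples. By Danskin's theorem, every subgradient has the form $\sum_\xi q_\xi\nabla\ell(\cdot,\xi)$. Here $q$ is a probability vector on the triples with $q_\xi\le1/d$. It equals $1/d$ where $g>\eta$ and vanishes where $g<\eta$.

Suppose some $r_t$ lies in $(0.5,0.8)$. The first sum in $\ell$ then has $z_t$-gradient of norm at least $c$, while the other terms contribute at most $C\delta$. This suffices for small $\delta$.

Otherwise, let $t$ be the first index with $r_t\le0.5$. Then $\sigma_t=1$, every other $\sigma_{t'}$ is zero, and all their gradients vanish. There are two cases.

**Case 1: $\chi_t<1$.** More than $d/8$ coordinates have $\tau_{t,i}<1$. Let $\mu_i=\sum_{a,s}s\,q_{(i,a,s)}$. In coordinate $i$, the key sample has $g=2-\tau_{t,i}$. The other samples of its sign have $g=-\tau_{t,i}$, and those of the opposite sign have $g=\tau_{t,i}$.

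- If $\eta>1$, no coordinate has weight on both signs. So $\|\mu\|_1=1$.
- If $\eta<1$, every coordinate has a sample of weight $1/d$. Its total weight is therefore at least $2/d-|\mu_i|$. Summing gives $\|\mu\|_1\ge1$.
- If $\eta=1$, every coordinate with $\tau_{t,i}<1$ has $|\mu_i|\ge1/d$. So $\|\mu\|_1\ge1/8$.

The $x$-component of the subgradient is $\delta\sqrt d\,\mu-\delta^2r_t\nabla\chi_t$. Its norm is at least $\delta/8-C\delta^2$.

**Case 2: $\chi_t=1$.** The $z_t$-component is

$$2r_t\big(\delta^2+\rho'_{0.4,0.9}(r_t)\big)(z_t-v_t)+\frac{\delta^3z_t}{\sqrt{1+\|z_t\|^2}}.$$

We know $\|z_t-v_t\|\ge\sqrt{\log2}$. If $\|z_t-v_t\|\le2$, the norm is at least $c\delta^2-\delta^3$. Otherwise $\|z_t\|>1$, so the two terms have non-negative inner product and the norm is at least $\delta^3/\sqrt2$. $\square$

### C.2 Proof of Theorem 3.9

Fix the algorithm's random seed, and treat its output as a final query. Let $k=\lfloor Ad/100\rfloor$, and suppose there are $Q\le Tk$ queries.

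Let $N_t$ be the index of the first query with $r_t>0.4$, and $N_t'$ that of the first query with $\chi_t>0$. An index is infinite if there is no such query. Put $N_0=0$. We use repeatedly that a non-negative smooth function has zero gradient wherever it vanishes.

**Claim 1.** $\Pr(N_t<\infty,\ N_t\le N_t')\le Qe^{-d/32}$.

Replace $r_t$ by $0$ in the loss. This changes no answer at points where $r_t\le0.4$ and $\chi_t=0$. So on the event in question, the two runs make the same queries through index $N_t$.

The modified run is independent of $v_t$. The inequality $r_t>0.4$ forces $\langle v_t,z_t\rangle>\|z_t\|/4$. By Hoeffding's inequality, this has probability at most $e^{-d/32}$ for each query.

**Claim 2.** $\Pr(N_t'<\infty,\ N_t'\le N_{t-1}+k)\le2Qe^{-cd}$.

Replace $\chi_t$ by $0$ in the loss. The two runs make the same queries through index $N_t'$, so it suffices to study the modified run. Condition on everything except the keys of stage $t$.

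Before query $N_{t-1}$ we have $\sigma_t=0$, so the answers do not depend on these keys. Each later answer depends on them through at most one test of the form "is $(a_{t,i},s_{t,i})=(a,s)$?". Hence all queries through index $N_{t-1}+k$ are determined by at most $k$ adaptive tests.

Call a coordinate *exposed* if it is tested more than $A/5$ times or has a positive test. At most $5k/A\le d/20$ coordinates are tested more than $A/5$ times.

Now consider a test among the first $A/5$ of its coordinate, with no earlier positive test there. Its conditional probability of being positive is at most $1/A$. Since $k/A\le d/100$, a Chernoff bound shows that at most $d/20$ such tests are positive, except with probability $e^{-cd}$. Outside that event, at most $d/10$ coordinates are exposed.

Given the test outcomes, the unexposed keys are independent and uniform on their untested values. Each unexposed sign thus takes either value with probability at most $5/9$.

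A query with $\chi_t>0$ has $\tau_{t,i}>0$ on more than $3d/4$ coordinates, hence on more than $0.65d$ unexposed ones. By Hoeffding's inequality, this has probability at most $e^{-cd}$ for each query. A union bound proves the claim.

**Combining the claims.** The total probability of these events over all $t$ is at most $3Ad^3e^{-cd}$. This is at most $0.1$ when $d\ge C\log(1/\alpha)$.

Outside these events, $N_t<\infty$ implies $N_t>N_t'>N_{t-1}+k$. So a finite $N_T$ would exceed $Tk\ge Q$, which is impossible. The output therefore has $r_T\le0.4$. Since $r_T$ is $1$-Lipschitz, Lemma C.2 applies at every point within distance $0.1$ of the output.

**Rescaling.** For a large universal $C_2$, set

$$b=\frac{C_2\epsilon}L,\qquad d=\Big\lfloor\frac{G^2}{C_2^2\epsilon^2}\Big\rfloor,\qquad T=\Big\lfloor\frac{L\Delta}{C_2^2\epsilon^2}\Big\rfloor,$$

and use the losses $w\mapsto(Lb^2/C_1)\,\ell(w/b,\xi)$. The hypotheses of the theorem give $1\le T\le d$ and $d\ge C\log(1/\alpha)$. By Lemma C.1, Assumption 2.1 holds.

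If the proximal point of the output is within $0.1b$ of it, Lemma C.2 gives $S_\Psi\ge c_1C_2\epsilon/C_1$. Otherwise $S_\Psi\ge0.2C_2\epsilon$. Both exceed $\epsilon$ when $C_2$ is large.

Finally, $Tk=\Omega(G^2L\Delta/(\alpha\epsilon^4))$. Averaging over the seed and the hidden parameters yields one fixed instance on which the algorithm fails with probability at least $0.9$. $\square$
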